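\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\title{Minimax Linear Regression with\\ Combinatorial Observation Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression when the learner pays $F(A)$ to see a subset $A$ of the variables of a training example. Existing rates are tied to particular costs, chiefly a cap on the number of attributes per example. For well-conditioned designs, we determine the minimax risk for \emph{every} set-function $F$ and every budget, up to a constant factor in the dense case and a factor $\log(ed/s)$ for $s$-sparse predictors in dimension $d$. The answer is given by a latent group Lasso norm on pairs of variables, evaluated at rank-one matrices. The same norm gives the optimal cost of each individual regression vector, and one algorithm attains it at all budgets. We also identify, up to a logarithm, the optimal constant in distribution-free $\ell_1$-constrained regression, and we derive explicit formulas for submodular costs and capacity constraints.
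\end{abstract}

\section{Introduction}

In many learning problems the attributes of a training example have to be bought. Medical tests share a blood draw or exclude each other, questionnaires have a limited length, and data providers sell variables in bundles. The price of a set of variables is then a general set-function, which may be neither additive nor finite.

Learning from partly observed examples goes back to \citet{bendavid}. For regression with at most $k$ of the $d$ attributes per example, \citet{cesa} gave the first efficient algorithm. \citet{hazan} showed that $O(d/(k\epsilon^2))$ examples suffice for ridge regression, with a matching lower bound, and that $O(d\log d/(k\epsilon^2))$ suffice for the Lasso. Later work under the same cap considered distribution-dependent sampling \citep{kukliansky} and sparse predictors \citep{ito,murata,cao}. \citet{zolghadr} studied regret with additive prices. In a related model where payments reduce noise, \citet{merlis} raise the question of optimal combinatorial payment schemes.

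Two statistical literatures are also close. In regression with independently missing covariates \citep{loh}, an unknown covariance makes the problem harder \citep{wang}, but the learner does not choose what is missing. Optimal design with vector observations \citep{elfving,sagnol,schaden} does allow general costs. Its criteria are exact for linear unbiased estimation, whereas in a nonlinear problem such as ours they are asymptotic, parametric, and depend on the unknown distribution.

To our knowledge, the basic question has thus remained open: given an arbitrary cost function, what budget is needed to learn a linear predictor, and how should it be spent? We answer it with a norm $\Omega$ on matrices, built from the cost function alone. For well-conditioned designs, the cost of learning the vector $w$ to a small squared error $\epsilon$ is of order
$$\Omega\big(\mathbf 1\,(1,-w^\top)\big)^2/\epsilon .$$
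Maximizing $\Omega$ over suitable rank-one matrices gives the minimax risk at every budget. The upper bounds require neither a linear model nor Gaussian data, and the lower bounds hold for all adaptive learners.

The main difficulty lies in the lower bounds. Some sets may be almost free, so the hard distributions have to agree almost exactly on these sets. They must also remain sparse and well conditioned, whatever the geometry of the costs. We construct them from the optimality conditions of the norm.

Section~\ref{sec:norm} introduces the model and the norm, and Section~\ref{sec:examples} computes the norm for two families of costs. Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:theory} states the main results, which are proved in the appendices.

\paragraph{Notations.}
Let $d\ge2$, $[d]=\{1,\dots,d\}$ and $V=\{0\}\cup[d]$. An example is $z=(y,x)\in\RR^V$, with the label in coordinate $0$. Vectors of $\RR^d$ are embedded in $\RR^V$ with a zero in that coordinate. We set $\theta_w=e_0-w$, so that $\theta_w^\top z=y-w^\top x$. The vector $u_A$ agrees with $u$ on $A$ and vanishes elsewhere, and $u(A)=\sum_{i\in A}u_i$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. By convention $0/0=0$.

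\section{Observation costs and a norm on pairs}
\label{sec:norm}

Let $F:2^V\to[0,\infty]$ vanish only at $\varnothing$, and let $\D$ be the family of non-empty sets of finite cost. We assume that each pair of variables lies in some member of $\D$, since otherwise the regression vector is not identifiable. Nothing else is assumed. In particular, the label is priced like any other variable.

At each step a \emph{learner} chooses $A\in\D$, using its past observations and its own randomness. It pays $F(A)$ and sees $z_A$ for a fresh example $z\sim P$. It eventually stops and outputs $\hat w\in\RR^d$. The learner \emph{has budget $B$} if its expected total payment is at most $B$ for every $P$ under consideration. By Markov's inequality, our upper bounds also hold with constant probability under a hard budget.

Fix $0<\mu\le 1/2$ and $L\ge4$. Let $\Sigma=\EE xx^\top$ and $w^*=\Sigma^{-1}\EE[xy]$. We denote by $\Pc_s$ the class of distributions such that
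$$\Sigma\succeq\mu\,\Id,\qquad \EE(a^\top z)^4\le L^2\|a\|^4\ \ \forall a\in\RR^V,\qquad \|w^*\|\le1,\qquad \|w^*\|_0\le s .$$
Since $\mu\Id\preceq\Sigma\preceq L\Id$, the excess square loss of $\hat w$ is equivalent to $\|\hat w-w^*\|^2$. The minimax risk is
$$\Rc_s(B)=\inf_{\text{learners with budget }B}\ \sup_{P\in\Pc_s}\EE\|\hat w-w^*\|^2 .$$

\subsection{The norm and its variational form}

For $M\in\RR^{[d]\times V}$, define
$$\Omega(M)=\min\Big\{\sum_{A\in\D}F(A)^{1/2}\|M^A\|_{\rm F}\ :\ \sum_{A\in\D}M^A=M,\ \ \mathrm{Supp}(M^A)\subset A\times A\Big\}.$$
This is the latent group Lasso norm of \citet{jacob} for the groups $A\times A$. \citet{ob} identified such norms as the convex envelopes of a combinatorial cost multiplied by a Euclidean norm, and gave a variational form in terms of fractional covers. We need the following version of it, which is also a form of Elfving's theorem \citep{elfving,sagnol}.

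An \emph{allocation} is a vector $n\in\RR_+^{\D}$ of expected numbers of purchases. Its cost is $F(n)=\sum_An_AF(A)$, and it observes the pair $(i,j)$ an expected $n_{ij}=\sum_{A\ni i,j}n_A$ times.

\begin{lemma}[Variational form]
\label{lem:var}
For $b>0$, $\displaystyle\ \min_{F(n)\le b}\sum_{i,j}\frac{M_{ij}^2}{n_{ij}}=\frac{\Omega(M)^2}{b}$. In particular, $\Omega(M)$ is non-decreasing in each $|M_{ij}|$.
\end{lemma}
\begin{proof}
Minimize $\sum_A\|M^A\|_{\rm F}^2/n_A$ over allocations and decompositions of $M$. By Cauchy--Schwarz, minimizing first over $n$ gives $(\sum_AF(A)^{1/2}\|M^A\|_{\rm F})^2/b$. Minimizing first over the decomposition, entry by entry, gives $\sum_{i,j}M_{ij}^2/n_{ij}$.
\end{proof}

\subsection{The cost of a gradient}

Given $\theta\in\RR^V$, let $v_i(n,\theta)=\sum_{j\in V}\theta_j^2/n_{ij}$, and suppose that this is finite for all $i\in[d]$. Buy each $A$ an independent Poisson number of times, with mean $n_A$, and set
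\begin{equation}
\label{eq:grad}
\hat g_i=\sum_{\text{purchases }(A,z)\,:\,i\in A}\ x_i\sum_{j\in A}\frac{\theta_jz_j}{n_{ij}} .
\end{equation}

\begin{lemma}
\label{lem:grad}
For $P\in\Pc_d$ and $\theta=\theta_w$, we have $\EE\hat g=\Sigma(w^*-w)$ and $\mathrm{Var}(\hat g_i)\le L^2v_i(n,\theta)$.
\end{lemma}
\begin{proof}
The mean of $\hat g_i$ is $\sum_j\theta_j\EE[x_iz_j]=\EE[x_i(y-w^\top x)]$. The variance of a compound Poisson sum is its rate times the second moment of one term. Since $\EE[x_i^2(a^\top z)^2]\le L^2\|a\|^2$, the variance is at most $L^2\sum_{A\ni i}n_A\sum_{j\in A}\theta_j^2/n_{ij}^2=L^2v_i(n,\theta)$.
\end{proof}

Let $U_s=\{u\in\RR^d:\|u\|_\infty\le1,\ \|u\|^2\le s\}$. The sum of the $s$ largest $v_i$ is the maximum of $\sum_iu_i^2v_i$ over $U_s$. This expression is linear in $(u_i^2)$ and convex in $n$. The minimax theorem, applied to strictly positive allocations (which does not change the infima), and Lemma~\ref{lem:var} give
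\begin{equation}
\label{eq:design}
\min_{F(n)\le b}\ \max_{|I|\le s}\ \sum_{i\in I}v_i(n,\theta)=\frac1b\max_{u\in U_s}\Omega(u\theta^\top)^2 .
\end{equation}

\begin{definition}[Acquisition complexity]
We set
$$\Phi_s(w)=\max_{u\in U_s}\Omega(u\theta_w^\top)^2,\qquad \kappa_s=\max\{\Phi_s(w):\|w\|\le1,\ \|w\|_0\le s\}.$$
We write $\Phi(w)=\Phi_d(w)=\Omega(\mathbf 1\theta_w^\top)^2$. This is a convex function of $w$, and $\Phi(w)\ge\Phi(0)>0$.
\end{definition}

\section{Examples}
\label{sec:examples}

When $\D$ is given as a list, computing $\Omega$ and solving \eqref{eq:design} are convex programs of polynomial size. For the two families below, $\Omega(u\theta^\top)$ reduces to norms on vectors. It behaves as a product in the first case and as a sum in the second.

\subsection{Capacity constraints}

Give the attributes sizes $\sigma_i\in(0,1/2]$, with $\sigma_0=0$. For $A\neq\varnothing$, let $F(A)=1$ if $\sigma(A)\le1$ and $F(A)=\infty$ otherwise. Set $\omega(u)=\|u\|+\sum_i\sqrt{\sigma_i}|u_i|$.

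\begin{proposition}[Product formula]
$\frac14\,\omega(u)\,\omega(\theta)\le\Omega(u\theta^\top)\le5\,\omega(u)\,\omega(\theta)$.
\end{proposition}
\begin{proof}
We may assume that $u$ and $\theta$ are non-negative and non-zero. If $\|a_A\|\le 1$ and $\|a'_A\|\le1$ for all $A\in\D$, then $a^\top Ma'\le\Omega(M)$. Choosing $a\in\{u/\|u\|,\sqrt\sigma\}$ and $a'\in\{\theta/\|\theta\|,\sqrt\sigma\}$ gives the lower bound.

For the upper bound, let $S=\sum_i\sqrt{\sigma_i}u_i$, $m_0=1$ and $m_i=\min\{1,u_i/(S\sqrt{\sigma_i})\}$. Then $\sum_iu_i^2/m_i\le\omega(u)^2$, and $m$ lies in the polytope $\{m\in[0,1]^V:\sigma^\top m\le1\}$. A vertex of this polytope has at most one fractional coordinate, so its support has total size at most $3/2$. By greedy merging, the support splits into at most five sets of size at most $1/2$. Hence there is a random set of size at most $1/2$ that contains each $i$ with probability at least $m_i/5$. Draw such a set for $u$, and independently one for $\theta$. Apply Lemma~\ref{lem:var} to the law of their union.
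\end{proof}

\begin{example}[At most $k\ge 2$ attributes]
\label{ex:cap}
With $\sigma_i=1/k$, $k\le d$ and $\|w\|\le 1$, we get $\Phi(w)\asymp\frac{d^2}{k}\big(1+\frac{\|w\|_1^2}{k}\big)$ and $\kappa_s\asymp\frac{sd}{k}\big(1+\frac sk\big)$.
\end{example}

\subsection{The case of submodular costs}

Let $\Omega_F(u)^2=\min_{F(n)\le1}\sum_{i\in V}u_i^2/n_{ii}$. This is the $\ell_2$ relaxation of $F$ studied by \citet{ob}, who give a decomposition algorithm to compute it when $F$ is submodular. The facts about submodular functions used below can be found in \citet{fujishige}.

\begin{proposition}[Sum formula]
Let $F$ be finite, non-decreasing and submodular, and let $S=\|\theta\|\,\Omega_F(u)+\|u\|\,\Omega_F(\theta)$. Then $S/2\le\Omega(u\theta^\top)\le S$. Moreover, $sF(V)/4\le\kappa_s\le2sF(V)$.
\end{proposition}
\begin{proof}
The bound $S/2$ follows from $n_{ij}\le\min(n_{ii},n_{jj})$. Conversely, let $n'$ and $n''$ be optimal for $\Omega_F(u)$ and $\Omega_F(\theta)$. For $\lambda\in(0,1)$, set $m=\sum_A(\lambda n'_A+(1-\lambda)n''_A)1_A$. The allocation carried by the level sets of $m$ has $n_{ij}=\min(m_i,m_j)$. Its cost is the Lov\'asz extension of $F$ at $m$, which is at most $1$ by convexity and homogeneity. Since $1/n_{ij}\le1/m_i+1/m_j$,
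$$\Omega(u\theta^\top)^2\le\|\theta\|^2\Omega_F(u)^2/\lambda+\|u\|^2\Omega_F(\theta)^2/(1-\lambda),$$
and the infimum over $\lambda$ is $S^2$.

Buying only $V$ gives $\kappa_s\le2sF(V)$. For the last bound, take $\pi\ge0$ with $\pi(A)\le F(A)$ for all $A$ and $\pi(V)=F(V)$. By Cauchy--Schwarz, $\Omega_F(u)\ge\sum_i\sqrt{\pi_i}|u_i|$. Let $H$ consist of $0$ and the $s$ attributes with largest $\pi_i$. If $\pi(H)\ge F(V)/2$, take $w_j^2=\pi_j/F(V)$ on $H\setminus\{0\}$ and any $u\in U_s$ with $\|u\|^2=s$. Otherwise take $w=0$ and $u_i^2=s\pi_i/F(V)\le 1$ outside $H$. In both cases $\Omega(u\theta_w^\top)^2\ge sF(V)/4$.
\end{proof}

For submodular costs, complete examples are therefore nearly optimal in the worst case. They can still be far from optimal for a given $w$.

\begin{example}[Additive prices]
If $F(A)=\sum_{i\in A}c_i$ and $\|w\|\le1$, then
$$\Phi(w)\asymp\Big(\sum_{i\in[d]}\sqrt{c_i}\Big)^2+d\Big(\sqrt{c_0}+\sum_{j\in[d]}\sqrt{c_j}\,|w_j|\Big)^2 .$$
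If $c_1=d^2$, all other prices are $1$, and $w_1^2\le1/d$, this is smaller than $dF(V)$ by a factor of order $d$.
\end{example}

\begin{example}[Pairs are needed]
The cost $F(A)=|A|$ and its restriction to sets of size at most two have the same vector relaxation $\Omega_F=\|\cdot\|_1$. The first has $\kappa_d\asymp d^2$. For the second, $\Omega$ is equivalent to the entrywise $\ell_1$-norm and $\kappa_d\asymp d^3$.
\end{example}

\section{Algorithms}
\label{sec:alg}

Both algorithms start from $w^0=0$ and run for $T$ rounds with geometrically increasing budgets $b_t$, whose sum is at most $B$. Each round recomputes the allocation at the current iterate. Let $\rho=\mu/L$.

\paragraph{Algorithm 1 (proximal steps).}
The function $\Phi$ measures the cost of a gradient, and we also use it as the regularizer. This keeps the iterates away from vectors that are more expensive than $w^*$. Let $\alpha=1-\rho$, $b_t=\rho\alpha^{T-t}B$ and $\eta_t=1/(\alpha^2b_{t+1})$. Choose $T\ge1$ with $\alpha^{2T}\le\Phi(0)/B$. In round $t$:
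\begin{enumerate}
\item Solve \eqref{eq:design} with $s=d$, $\theta=\theta_{w^{t-1}}$ and $b=b_t$, and compute $\hat g$ by \eqref{eq:grad}.
\item Set $h=w^{t-1}+\hat g/L$ and $w^t=\arg\min_w\|w-h\|^2+\eta_t\Phi(w)$.
\end{enumerate}

\paragraph{Algorithm 2 (hard thresholding).}
For sparse targets we threshold at an enlarged level, following \citet{jain}; \citet{murata} use hard thresholding under a cap on the number of attributes. Let $m=\lceil\log(ed/s)\rceil$, $K=1+\lceil\rho^{-2}\rceil$, $\lambda=1-\rho^2$ and $b_t=\rho^2\lambda^{T-t}B$. Choose $T\ge 1$ with $\lambda^{2T}\le\kappa_s/B$. In round $t$:
\begin{enumerate}
\item Solve \eqref{eq:design} with $\theta=\theta_{w^{t-1}}$ and $b=b_t/(4m)$. Let $\tilde g$ be the coordinatewise median of $4m-1$ independent copies of \eqref{eq:grad}.
\item Keep the $Ks$ entries of $h=w^{t-1}+\tilde g/L$ of largest magnitude (all of them if $Ks\ge d$). Project the result onto the unit ball to get $w^t$.
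\end{enumerate}

\section{Theoretical analysis}
\label{sec:theory}

All the results hold for every cost function $F$. The constant $c>0$ is universal, and $C$ depends only on $L/\mu$.

\begin{theorem}[\textbf{Minimax risk}]
\label{thm:minimax}
For $2\le s\le d$ and all $B>0$,
$$c\,\min\Big\{1,\frac{\kappa_s}{B}\Big\}\ \le\ \Rc_s(B)\ \le\ \min\Big\{1,\ C\,\frac{\kappa_s\log(ed/s)}{B}\Big\}.$$
In particular, $\Rc_d(B)\asymp\min\{1,\kappa_d/B\}$. The lower bound holds already for Gaussian distributions.
\end{theorem}

The logarithm cannot be removed from the upper bound for all $F$. Indeed, when every set costs $1$ we have $\kappa_s\asymp s$, and the logarithm is the usual price of sparse regression \citep{raskutti}.

The next result shows that $\Phi(w)$ is the cost of the individual vector $w$. Its upper bound has no lower-order term, although the learner does not know $w^*$.

\begin{theorem}[\textbf{Instance optimality}]
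\label{thm:local}
(a) For all $B>0$ and $P\in\Pc_d$, Algorithm~1 satisfies
$$\EE\|w^T-w^*\|^2\le\frac{2L^2}{\mu^2}\,\frac{\Phi(w^*)}{B}.$$
(b) Let $\|\bar w\|\le1/4$ and $B\ge1152\,\kappa_d^2/\Phi(\bar w)$. For every learner with budget $B$, there is a Gaussian $P\in\Pc_d$ with $\|w^*-\bar w\|^2\le\kappa_d/B$ and $\EE\|\hat w-w^*\|^2\ge c\,\Phi(w^*)/B$.
\end{theorem}

A learner is \emph{non-adaptive} if its purchases do not depend on the observed values. Define
$$\bar\kappa_s=\min_{F(n)\le1}\ \max_{j\in V}\ \max_{I\subset[d],\,|I|\le s}\ \sum_{i\in I}\frac1{n_{ij}} .$$

\begin{theorem}[\textbf{Value of adaptivity}]
\label{thm:nonadaptive}
For non-adaptive learners, Theorem~\ref{thm:minimax} holds with $\bar\kappa_s$ in place of $\kappa_s$. Moreover, $\bar\kappa_d\le\kappa_d\le2\bar\kappa_d$.
\end{theorem}

Thus adaptivity never improves the dense minimax risk by more than a constant. It can improve the sparse risk by a polynomial factor. In Example~\ref{ex:cap}, an allocation of unit cost has $\sum_{i,j\in[d]}n_{ij}\le k^2$. This forces $\bar\kappa_s\ge sd^2/k^2$, which exceeds $\kappa_s$ by a factor of order $d/\max(s,k)$.

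We finally drop all conditioning assumptions and consider the Lasso setting of \citet{cesa} and \citet{hazan}. Let $\mathcal E(B)$ be the minimax expected excess square loss with respect to $\{w:\|w\|_1\le1\}$, over all distributions on $[-1,1]^V$. The relevant quantity is a rooted fractional cover:
$$\Lambda=\max_{j\in V}\ \min\{F(n):n_{ij}\ge1\ \text{for all }i\in[d]\}.$$
Applying \eqref{eq:design} with $s=1$ and $\theta=e_j$ shows that $\Lambda\le\kappa_1\le4\Lambda$. Let $f=\max_{i\in[d],j\in V}\min_{A\ni i,j}F(A)$ be the price of the most expensive pair, and note that $f\le\Lambda$.

\begin{theorem}[\textbf{Distribution-free regression}]
\label{thm:lasso}
For all $B>0$, $\mathcal E(B)\le16\sqrt{\Lambda\log(2d)/B}$. If $B\le\Lambda^3/f^2$, then $\mathcal E(B)\ge c\min\{1,\sqrt{\Lambda/B}\}$.
\end{theorem}

The range of the lower bound always contains $B=\Lambda$. Hence, for every $F$, the best constant $\sup_BB\,\mathcal E(B)^2$ equals $\Lambda$ up to a factor $O(\log d)$.

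\section{Conclusion}

We have shown that a combinatorial observation cost affects linear regression through one norm on pairs of variables. This norm determines the minimax risk and the cost of each regression vector, and it supplies both the sampling rule and the regularizer.

Three questions remain. First, the sparse bounds differ by $\log(ed/s)$, and we have not determined for which costs this factor is needed. Second, our classes allow noise of the same order as the signal, and nearly noiseless problems can be cheaper. Third, without conditioning assumptions we have treated only the $\ell_1$-ball, with a matching lower bound in a range of budgets.

\appendix

\section{Analysis of the algorithms}

\subsection{Proof of Theorem~\ref{thm:local}(a) (Algorithm 1)}

Let $\Psi_t=\|w^t-w^*\|^2+\eta_t\Phi(w^t)$. Given the past, $h-w^*$ has mean $(\Id-\Sigma/L)(w^{t-1}-w^*)$. By Lemma~\ref{lem:grad} and \eqref{eq:design}, its total variance is at most $\Phi(w^{t-1})/b_t$. Hence
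$$\EE\big[\|h-w^*\|^2\mid\text{past}\big]\le\alpha^2\|w^{t-1}-w^*\|^2+\Phi(w^{t-1})/b_t=\alpha^2\Psi_{t-1}.$$
The objective that defines $w^t$ is strongly convex. Comparing its values at $w^t$ and $w^*$ gives $\Psi_t\le\|h-w^*\|^2+\eta_t\Phi(w^*)$. We also have $\Psi_0\le1+\eta_0\Phi(w^*)$. Since $\eta_t=1/(\rho\alpha^{T-t+1}B)$,
$$\EE\Psi_T\le\alpha^{2T}+\Phi(w^*)\sum_{t=0}^T\alpha^{2(T-t)}\eta_t\le\frac{\Phi(w^*)}{B}\Big(1+\frac1{\alpha\rho^2}\Big).$$
As $\rho\le1/8$, the last factor is at most $2/\rho^2$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:minimax} (Algorithm 2)}
\label{app:iht}

The bound $1$ is attained by $\hat w=0$. For the other bound, fix a round and condition on the past. Let $\xi=(\tilde g-\Sigma(w^*-w^{t-1}))/L$, let $v_i=v_i(n,\theta_{w^{t-1}})$, and let $\zeta$ be the sum of the $s$ largest $v_i$. The iterate $w^{t-1}$ splits into $K$ vectors that are $s$-sparse and lie in the unit ball. The triangle inequality and monotonicity give $\Phi_s(w^{t-1})\le K^2\kappa_s$. Therefore $\zeta\le4mK^2\kappa_s/b_t$.

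\paragraph{The noise.}
If $|\xi_i|>\tau\sqrt{v_i}$, then at least $2m$ of the copies deviate from their mean by more than $L\tau\sqrt{v_i}$. By Chebyshev's inequality and a union bound, this has probability at most $(2/\tau)^{4m}$. Integrating gives $\EE\xi_i^{2m}\le2(4v_i)^m\le(8v_i)^m$.

The $s$ coordinates with largest $v_i$ thus contribute at most $8\zeta$ to $\EE\|\xi\|^2$. The other coordinates have $v_i\le\zeta/s$. The inequalities of H\"older and Jensen now give
$$\EE\max_{|I|\le s}\|\xi_I\|^2\le8\zeta+s^{1-1/m}\big(d\,(8\zeta/s)^m\big)^{1/m}\le32\zeta .$$

\paragraph{The contraction.}
Let $S=\mathrm{Supp}(w^*)$, and let $H$ be the set of entries that are kept. Either $S\subset H$, or $|H\setminus S|\ge(K-1)s$. In both cases $\|h_{S\setminus H}\|\le\rho\|h_{H\setminus S}\|$. Since $h_H-w^*=(h-w^*)_{S\cup H}-h_{S\setminus H}$, we obtain
$$\|h_H-w^*\|\le(1+\rho)\|(h-w^*)_{S\cup H}\|.$$
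Now $h-w^*=(\Id-\Sigma/L)(w^{t-1}-w^*)+\xi$, and the projection does not increase the distance to $w^*$. Hence
$$\|w^t-w^*\|\le\lambda\|w^{t-1}-w^*\|+2\sqrt{K+1}\,\max_{|I|\le s}\|\xi_I\| .$$
Taking $L^2$ norms and iterating, we get, for some $C'$ depending only on $\rho$,
$$\big(\EE\|w^T-w^*\|^2\big)^{1/2}\le\lambda^T+C'\sqrt{m\kappa_s/B}\,\sum_{t=1}^T\lambda^{(T-t)/2}.$$
The choice of $T$ concludes the proof. \qed

\section{Tools for the lower bounds}

Let $R\subset[d]$ and $q\in[0,1]^R$. We call a distribution $\nu$ on subsets $I$ of $R$ \emph{$q$-regular} if, for all $i\in R$,
$$\nu(I\cup\{i\})\le q_i\,\nu(I)\ \ \text{whenever }i\notin I,\qquad\text{and}\qquad\nu(i\in I)\ge q_i/8 .$$
The support of such a distribution is closed under taking subsets. For $R'\subset R$, the uniform distribution on the subsets of $R'$ is $1_{R'}$-regular.

\subsection{A prior satisfying many packing constraints}

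A product prior would satisfy the constraints below only up to a logarithmic factor. We avoid this loss by tilting it.

\begin{lemma}
\label{lem:prior}
Let $q\in[0,1/8]^R$, and let $a_{ik}\ge0$ for $i\in R$ and $k$ in a finite set. Suppose that $\sum_iq_ia_{ik}\le1/8$ for all $k$, and that $\sum_ka_{ik}\le5/8$ for all $i$. Then there is a $q$-regular $\nu$ supported on sets $I$ with $\ell_k(I):=\sum_{i\in I}a_{ik}<1$ for all $k$.
\end{lemma}
\begin{proof}
Let $\nu(I)\propto\prod_{i\in I}q_i\prod_k(1-\ell_k(I))_+$. The first regularity condition is immediate, and it implies $\nu(i\in I)\le q_i$. The same holds for the distribution $\nu_k$ obtained by omitting the $k$-th factor. Hence $\EE_{\nu_k}\ell_k\le1/8$, and
$$\EE_\nu\frac1{1-\ell_k}=\frac{\nu_k(\ell_k<1)}{\EE_{\nu_k}(1-\ell_k)_+}\le\frac87 .$$
If $\nu(I)>0$ and $i\notin I$, then
$$\frac{\nu(I\cup\{i\})}{\nu(I)}=q_i\prod_k\Big(1-\frac{a_{ik}}{1-\ell_k(I)}\Big)_+\ge q_i\Big(1-\sum_k\frac{a_{ik}}{1-\ell_k(I)}\Big).$$
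Multiplying by $\nu(I)$ and summing over $I\not\ni i$ gives $\nu(i\in I)\ge q_i(\frac78-\frac58\cdot\frac87)\ge q_i/8$.
\end{proof}

\subsection{Assouad's lemma for regular priors}

The next lemma follows the approach of \citet{arias} to adaptive sensing.

\begin{lemma}
\label{lem:assouad}
Let $\nu$ be $q$-regular. To each $I$ in its support, attach a distribution $P_I$ and a vector $a^I\in\RR^d$. Whenever $i\notin I$ and $\nu(I\cup\{i\})>0$, suppose that $|a_i^{I\cup\{i\}}-a_i^I|\ge\delta_i\ge 0$, and that the marginals on each $A\in\D$ satisfy $\KL(P_I|_A\,\|\,P_{I\cup\{i\}}|_A)\le\chi_i(A)$. Consider a learner with finite budget, and let $N_A$ be its expected number of purchases of $A$ when $I\sim\nu$. Then
$$\EE\|\hat w-a^I\|^2\ge\frac1{32}\sum_{i\in R}q_i\delta_i^2\Big(1-4\sum_AN_A\chi_i(A)\Big).$$
\end{lemma}
\begin{proof}
Let $Q_I$ be the law of the transcript under $P_I$, and let $N^I$ be the corresponding expected allocation. Write $I'=I\cup\{i\}$. The chain rule for adaptive sampling with a stopping time \citep[see, e.g.,][]{kaufmann} gives $\KL(Q_I\|Q_{I'})\le\sum_AN_A^I\chi_i(A)$. Pinsker's inequality gives $1-\mathrm{TV}\ge\frac12-\frac14\KL$.

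We have $\nu(I)\ge\nu(I')$ and $(\hat w_i-a_i^I)^2+(\hat w_i-a_i^{I'})^2\ge\delta_i^2/2$. Therefore
\begin{align*}
\EE(\hat w_i-a_i^I)^2&\ge\frac{\delta_i^2}2\sum_{I\not\ni i}\nu(I')\big(1-\mathrm{TV}(Q_I,Q_{I'})\big)\\
&\ge\frac{\delta_i^2}2\Big(\frac{q_i}{16}-\frac{q_i}4\sum_I\nu(I)\sum_AN_A^I\chi_i(A)\Big),
\end{align*}
where the second line uses both regularity conditions. Summing over $i$ gives the result.
\end{proof}

\subsection{A family of Gaussian distributions}

\begin{lemma}
\label{lem:gauss}
Let $V=R\cup J$ be a partition with $0\in J$. Let $\|\bar w\|\le1/4$ and $\theta=\theta_{\bar w}$, and let $p\in\RR^J\setminus\{0\}$ satisfy $0\le p_j\le\theta_j^2$. Let $(n_{ij})_{i\in R,j\in J}$ be positive numbers, let $\nu$ be $q$-regular, and set $\epsilon=\sum_{i,j}q_ip_j/n_{ij}$. Consider a learner with finite budget, and assume that, for some $\beta\le1$:
\begin{itemize}
\item[(i)] $\sum_{i\in I}1/n_{ij}\le\beta$ for all $j\in J$ and all $I$ in the support of $\nu$;
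\item[(ii)] the learner's expected allocation $N$ always satisfies $\sum_{i,j}q_ip_jN_{ij}/n_{ij}^2\le2\epsilon$.
\end{itemize}
Then there are a set $I$ in the support of $\nu$ and a Gaussian $P\in\Pc_d$ such that $\mathrm{Supp}(w^*-\bar w)\subset I\cup J$, $\|w^*-\bar w\|^2\le\beta$ and
$$\EE\|\hat w-w^*\|^2\ge2^{-15}(\epsilon-8\beta^2).$$
Condition (ii) is needed only for the distributions $P_I$ constructed in the proof.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\Gamma$ be the covariance of $z$ when $x\sim\mathcal N(0,\Id)$ and $y-\bar w^\top x$ is an independent standard normal variable. Its eigenvalues lie in $[9/16,25/16]$, and $(\Gamma\theta)_{[d]}=0$. Let $\gamma=1/16$ and $v_i=\sum_{j\in J}p_j/n_{ij}$. For $i\in R$, define a vector $g_i$ supported on $J$ by
$$g_{ij}=\gamma\,\mathrm{sign}(\theta_j)\frac{\sqrt{p_j}}{n_{ij}\sqrt{v_i}} .$$
Set $E_I=\sum_{i\in I}(e_ig_i^\top+g_ie_i^\top)$ and $P_I=\mathcal N(0,\Gamma+E_I)$. For $a\in\RR^V$, Cauchy--Schwarz and (i) give
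$$\sum_{i\in I}(g_i^\top a)^2\le\gamma^2\sum_{i\in I}\Big(\sum_{j\in J}\frac{p_j}{n_{ij}v_i}\Big)\Big(\sum_{j\in J}\frac{a_j^2}{n_{ij}}\Big)\le\gamma^2\beta\|a\|^2 .$$
Since $R$ and $J$ are disjoint, $\|E_I\|\le\gamma\sqrt\beta\le1/16$. The eigenvalues of $\Gamma+E_I$ therefore lie in $[1/2,2]$, and $P_I$ satisfies the moment conditions of $\Pc_d$.

\emph{Regression vectors.} Let $\Sigma_I$ and $w^I$ be the values of $\Sigma$ and $w^*$ under $P_I$, and let $r^I=(E_I\theta)_{[d]}$. The normal equations give $w^I-\bar w=\Sigma_I^{-1}r^I$, which is supported on $I\cup J$. We have $\|r^I\|\le2\gamma\sqrt\beta$, $\|\Sigma_I^{-1}\|\le2$ and $\|\Sigma_I-\Id\|\le\gamma\sqrt\beta$. Hence $\|w^I-\bar w\|\le\sqrt\beta/4$, so that $P_I\in\Pc_d$. Moreover, the linearization $a^I=\bar w+r^I$ satisfies $\|w^I-a^I\|\le4\gamma^2\beta$. For $i\in R$, we have $r_i^I=1_{\{i\in I\}}\,g_i^\top\theta$, and $g_i^\top\theta\ge\gamma\sqrt{v_i}=:\delta_i$.

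\emph{Divergences.} Consider two centered Gaussians with covariances $S$ and $S'$ whose eigenvalues lie in $[1/2,2]$. Let $\lambda_k\ge1/4$ be the eigenvalues of $S'^{-1/2}SS'^{-1/2}$. The divergence is
$$\tfrac12\sum_k(\lambda_k-1-\log\lambda_k)\le2\sum_k(\lambda_k-1)^2\le8\|S-S'\|_{\rm F}^2 .$$
We can thus take $\chi_i(A)=16\cdot1_{\{i\in A\}}\sum_{j\in A}g_{ij}^2$. Lemma~\ref{lem:assouad} and (ii) yield
$$\EE\|\hat w-a^I\|^2\ge\frac{\gamma^2}{32}\Big(\epsilon-64\gamma^2\sum_{i,j}\frac{q_ip_jN_{ij}}{n_{ij}^2}\Big)\ge\frac{\gamma^2\epsilon}{64}.$$
Finally, $\|\hat w-w^I\|^2\ge\frac12\|\hat w-a^I\|^2-16\gamma^4\beta^2$. This gives the claimed bound on average over $I$, hence for some $I$.
\end{proof}

\subsection{Decoupling rows from columns}

\begin{lemma}
\label{lem:decouple}
If $\|w\|\le1$, then $\Omega(u\theta_w^\top)\le2\,\Omega(ue_0^\top)+4\max_{Z\subset[d]}\Omega(u_{[d]\setminus Z}\,w_Z^\top)$.
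\end{lemma}
\begin{proof}
Write $u\theta_w^\top=ue_0^\top-uw^\top$. Since $n_{ii}\ge n_{i0}$ for every allocation, Lemma~\ref{lem:var} shows that the diagonal part of $uw^\top$ has norm at most $\Omega(ue_0^\top)$. Its off-diagonal part equals $4\,\EE[u_{[d]\setminus Z}w_Z^\top]$, where $Z$ is a uniformly random subset of $[d]$.
\end{proof}

\section{Lower bounds}

We repeatedly use the following first-order condition. If $n$ minimizes $\sum_{i,j}m_{ij}/n_{ij}$ over allocations of cost at most $B$, where $m_{ij}\ge0$, then every allocation $N$ of cost at most $B$ satisfies
\begin{equation}
\label{eq:kkt}
\sum_{i,j}m_{ij}\frac{N_{ij}}{n_{ij}^2}\le\sum_{i,j}\frac{m_{ij}}{n_{ij}} .
\end{equation}

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax} (Minimax risk)}

\paragraph{A least favorable weighting.}
Let $s_0=\lfloor s/2\rfloor$. Consider a set $J\ni0$ with $|J|\le s_0+1$, and let $R=V\setminus J$. Let $\tau$ belong to $\mathcal T=\{\tau\in[0,1]^R:\tau(R)\le s_0\}$, and let $\pi$ be a probability vector on $J$. Set $t_i=\tau_i+s_0/d$ and $p_j=\pi_j+1/|J|$. We choose $(J,\tau,\pi)$ so as to maximize
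\begin{equation}
\label{eq:phi}
\min_{F(n)\le B}\ \sum_{i\in R,\,j\in J}\frac{t_ip_j}{n_{ij}},
\end{equation}
and call the maximum $\phi$. It is proportional to $1/B$.

We claim that $\kappa_s\le588B\phi$. Let $u\in U_s$, and let $w$ be $s$-sparse with $\|w\|\le1$. Since $s\le3s_0$, the squared entries of $u/\sqrt3$ sum to at most $s_0$. Likewise, each $w_Z$ splits into three $s_0$-sparse vectors. Lemmas~\ref{lem:var} and~\ref{lem:decouple} therefore give $\Omega(u\theta_w^\top)\le(2+12)\sqrt{3B\phi}$, which proves the claim.

The minimax risk is non-increasing in $B$. It thus suffices to prove that $\Rc_s(B)\ge2^{-25}\phi$ when $\phi\le2^{-22}$.

\paragraph{Optimality conditions.}
All the weights $t_ip_j$ are positive. By strict convexity, the optimal array $(n_{ij})_{i\in R,j\in J}$ in \eqref{eq:phi} is unique, and it is bounded away from zero locally in $(t,p)$. By Danskin's theorem, \eqref{eq:phi} is differentiable in $(t,p)$. Its partial derivatives in $t_i$ and $p_j$ are respectively
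$$v_i=\sum_{j\in J}\frac{p_j}{n_{ij}}\qquad\text{and}\qquad v'_j=\sum_{i\in R}\frac{t_i}{n_{ij}}.$$
At the maximum, $\pi$ maximizes $\langle\cdot,v'\rangle$ over the simplex, and $\tau$ maximizes $\langle\cdot,v\rangle$ over $\mathcal T$. The first fact gives
\begin{equation}
\label{eq:col}
\sum_{i\in R}\frac{t_i}{n_{ij}}\le\langle\pi,v'\rangle\le\langle p,v'\rangle=\phi\qquad\text{for all }j\in J.
\end{equation}
Call a row $i$ \emph{light} if $\tau_i<1$. For such a row, the second fact forces $\tau(R)=s_0$, and $v_k\ge v_i$ whenever $\tau_k>0$. Hence $s_0v_i\le\langle\tau,v\rangle\le\phi$. Since $p_j\ge1/|J|$,
\begin{equation}
\label{eq:row}
\sum_{j\in J}\frac1{n_{ij}}\le|J|\,v_i\le2\phi\qquad\text{for all light }i.
\end{equation}

\paragraph{The prior.}
Let $q_i=t_i/16$, so that $q_i\le1/8$ and $q(R)\le s_0/8$. We apply Lemma~\ref{lem:prior} with the following constraints. For each $j\in J$, let $a_{ij}=1/(16\phi n_{ij})$ if $i$ is light, and $a_{ij}=0$ otherwise. One further constraint has all its coefficients equal to $1/(s_0+1)$.

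By \eqref{eq:col} and the bound on $q(R)$, each constraint has $q$-weighted sum at most $1/8$. By \eqref{eq:row}, each row sums to at most $1/8+1/2$. We obtain a $q$-regular $\nu$ whose sets satisfy $|I|\le s_0$ and
$$\sum_{i\in I}\frac1{n_{ij}}\le17\phi\qquad\text{for all }j\in J.$$
Here the light rows contribute at most $16\phi$. The other rows have $t_i\ge1$, and contribute at most $\phi$ by \eqref{eq:col}.

\paragraph{Conclusion.}
Let $\bar w_j=\sqrt{p_j/32}$ on $J\setminus\{0\}$ and $\bar w_j=0$ elsewhere. Since $p(J)=2$, we have $\|\bar w\|\le1/4$. Apply Lemma~\ref{lem:gauss} with weights $p/32$, so that $\epsilon=\phi/512$, and with $\beta=17\phi$. Condition (ii) follows from \eqref{eq:kkt}. All the regression vectors $w^I$ are $2s_0$-sparse, so the distributions $P_I$ lie in $\Pc_s$. The risk is at least $2^{-15}(\phi/512-2312\,\phi^2)\ge2^{-25}\phi$. \qed

\subsection{Proof of Theorem~\ref{thm:nonadaptive} (Value of adaptivity)}

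Scale the allocation that attains $\bar\kappa_s$ so that it has cost $b$. For all $\|w\|\le1$ and $|I|\le s$, it satisfies $\sum_{i\in I}v_i(n,\theta_w)\le2\bar\kappa_s/b$. Hence $\kappa_s\le2\bar\kappa_s$. Using this allocation in every round of Algorithm~2 gives a non-adaptive learner, and the analysis of Appendix~\ref{app:iht} applies with $\bar\kappa_s$ in place of $\kappa_s$. By the minimax theorem, $\bar\kappa_d$ is the maximum of $\Omega(\mathbf 1\sqrt\pi^{\top})^2$ over probability vectors $\pi$ on $V$. By monotonicity, this is at most $\kappa_d$.

For the lower bound, note that the expected allocation $N$ of a non-adaptive learner does not depend on $P$. Let $n_{ij}=N_{ij}+\tau$, where $\tau\ge0$ is chosen so that
$$\beta:=\max_{j\in V}\max_{|I|\le s}\sum_{i\in I}\frac1{n_{ij}}=\min\{2^{-10},\bar\kappa_s/B\}.$$
Consider a maximizing sum. Its diagonal term, if there is one, is at most $1/n_{j0}$. The other terms split into three groups of at most $s_0$ terms. Hence there are $j\in V$ and $R'\subset[d]\setminus\{j\}$ with $|R'|\le s_0$ and $\sum_{i\in R'}1/n_{ij}\ge\beta/4$.

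Apply Lemma~\ref{lem:gauss} with $J=\{0,j\}$, $p=e_j/16$, $q=1_{R'}$, and $\nu$ uniform on the subsets of $R'$. Take $\bar w=e_j/4$ if $j\ne0$, and $\bar w=0$ otherwise. Condition (ii) holds because $N_{ij}\le n_{ij}$. The regression vectors are $(s_0+1)$-sparse, hence $s$-sparse. The risk is at least $2^{-15}(\beta/64-8\beta^2)\ge2^{-22}\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:local}(b) (Instance optimality)}

Let $\theta=\theta_{\bar w}$. By Lemma~\ref{lem:decouple} and monotonicity, some partition $V=R\cup J$ with $0\in J$ satisfies
$$\phi:=\Omega(\mathbf 1_R\theta_J^\top)^2/B\ge\Phi(\bar w)/(36B).$$
Let $n'$ minimize $\sum_{i\in R,j\in J}\theta_j^2/n'_{ij}$ at cost $B$. Let $n''$ be the allocation that attains $\bar\kappa_d$, scaled to cost $B$. Apply Lemma~\ref{lem:gauss} with $n=n'+n''$, $p_j=\theta_j^2$, $q_i=1$ and $\nu$ uniform.

Since $n$ costs at most $2B$, we have $\epsilon\ge\phi/2$. Condition (ii) then follows from $n\ge n'$ and \eqref{eq:kkt}. Condition (i) holds with $\beta=\kappa_d/B$, because $n\ge n''$ and $\bar\kappa_d\le\kappa_d$. The assumption on $B$ gives $\beta\le1$, and the risk is at least
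$$2^{-15}\Big(\frac{\Phi(\bar w)}{72B}-\frac{8\kappa_d^2}{B^2}\Big)\ge2^{-15}\,\frac{\Phi(\bar w)}{144B}.$$
Finally, $\Phi(w^*)^{1/2}\le\Phi(\bar w)^{1/2}+\kappa_d^{1/2}\|w^*-\bar w\|\le2\,\Phi(\bar w)^{1/2}$. \qed

\section{Proof of Theorem~\ref{thm:lasso} (Distribution-free regression)}

\paragraph{Upper bound.}
We use exponentiated gradient, as in \citet{hazan}. For each $j\in V$, let $n^j$ be an allocation of cost at most $\Lambda$, carried by sets containing $j$, with $n^j_{ij}\ge1$ for all $i\in[d]$. Let $\|w\|_1\le1$ and $\theta=\theta_w$. For each $j$ and $A$, make an independent Poisson number of purchases of $A$, with mean $|\theta_j|n^j_A$. The expected cost is at most $2\Lambda$. Each purchase made for $j$ adds $\mathrm{sign}(\theta_j)x_iz_j/n^j_{ij}$ to $\hat g_i$, for every attribute $i\in A$.

Then $\hat g_i$ is a compound Poisson variable with mean $g_i=\EE[x_i(y-w^\top x)]\in[-2,2]$. Its jumps are bounded by $1$, and its variance is at most $2$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
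$$\EE e^{\eta\hat g_i}\le e^{\eta g_i+2\eta^2}\qquad\text{for }|\eta|\le1.$$

Let $w^t$ be the average of the $2d$ points $a\in\{\pm e_i\}$ with weights $\exp(\eta\sum_{t'<t}a^\top\hat g^{t'})$, and let $Z_t$ be the total weight. Jensen's inequality and Hoeffding's lemma give
$$\EE[\log(Z_{t+1}/Z_t)\mid\text{past}]\le\eta\langle w^t,g^t\rangle+4\eta^2.$$
For any fixed $w$ with $\|w\|_1\le1$, we also have $\log Z_{T+1}\ge\eta\sum_t\langle w,\hat g^t\rangle$. Hence
$$\EE\sum_{t=1}^T\langle w-w^t,g^t\rangle\le\frac{\log(2d)}\eta+4\eta T.$$
The gradient of the risk at $w^t$ is $-2g^t$. Take $T=\lfloor B/(2\Lambda)\rfloor$. If $T\ge\log(2d)$, set $\eta=\sqrt{\log(2d)/(4T)}$. By convexity, the average iterate has expected excess loss at most $8\sqrt{\log(2d)/T}\le16\sqrt{\Lambda\log(2d)/B}$. If $T<\log(2d)$, the claimed bound exceeds $1$ and is achieved by $\hat w=0$.

\paragraph{Lower bound.}
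Let $j$ attain the maximum in the definition of $\Lambda$, and let $R=[d]\setminus\{j\}$. The constraint $n_{jj}\ge1$, when present, is implied by the others. Linear programming duality gives $\pi\in\RR_+^R$ with $\pi(R)=\Lambda$ and $\pi(A\cap R)\le F(A)$ for all $A\ni j$. In particular $\pi_i\le f$, and $\sum_i\pi_iN_{ij}\le B$ for every allocation $N$ of cost at most $B$.

Let $s=\lceil\sqrt{B/\Lambda}\rceil\le2\Lambda/f$, $\delta=1/(4s)$ and $q_i=s\pi_i/(16\Lambda)\le1/8$. Lemma~\ref{lem:prior}, applied with the single constraint whose coefficients are $1/(s+1)$, gives a $q$-regular $\nu$ on sets of size at most $s$.

Under $P_I$, the coordinates other than $j$ are independent uniform signs. The coordinate $z_j$ is a sign whose conditional mean is
$$\delta\sum_{i\in I}x_i\quad\text{if }j=0,\qquad\qquad\frac y2-\delta\sum_{i\in I}x_i\quad\text{if }j\ne0.$$
The least-squares vector is $w^I=\delta1_I$ in the first case. In the second case, $x_j+\delta\sum_{i\in I}x_i$ and $y$ are both uncorrelated with $x_R$, which gives
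$$w^I=\frac{e_j+\delta1_I}{2(1-\delta^2|I|)}.$$
In both cases $\|w^I\|_1\le1$ and $\Sigma\succeq\frac34\Id$, so the excess loss is at least $\frac34\|\hat w-w^I\|^2$.

Adding $i$ to $I$ changes $w^I_i$ by at least $\delta/2$. It leaves the marginal on $A$ unchanged unless $i,j\in A$. In that case it shifts the conditional mean of $z_j$, given the other observed coordinates, by $\pm\delta$ within $[-3/4,3/4]$. The divergence is then at most $\delta^2/(1-9/16)\le3\delta^2$. Lemma~\ref{lem:assouad} gives
$$\EE\|\hat w-w^I\|^2\ge\frac{\delta^2}{128}\cdot\frac s{16}\Big(1-\frac{12\delta^2B}{\Lambda}\Big)\ge\frac{2^{-17}}s .$$
Since $s\le2\max\{1,\sqrt{B/\Lambda}\}$, the result follows. \qed

\end{document}
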